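\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AM}{\bar\sigma_{\mathrm{AM}}}
\newcommand{\Span}{\operatorname{span}}

\title{Optimal Communication in Decentralized Non-convex Optimization\\ with Node-Averaged Mean-Squared Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized variance reduction needs mean-squared smoothness only on average over the $m$ nodes. Under this assumption, the method of Chen, Wei, and Luo spends $O(\chi^{-1/2}\log m)$ communication rounds per iteration, where $\chi$ is the spectral gap. We determine how far its communication cost can be reduced. On every fixed connected undirected graph $G$, and for $\epsilon^2\le\Delta\bar L/2$, the dimension-free number of rounds needed to find an $\epsilon$-stationary point is $\Theta(D+\rho_G\Delta\bar L/\epsilon^2)$. Here $\Delta$ is the initial gap, $\bar L$ is the smoothness constant, $D$ is the diameter, and $\rho_G$ is the weak $L^2$ norm of the distance between two random nodes. The lower bound uses exact gradients and covers randomized algorithms with any dimension-independent query budget. It shows that the factor $\log m$ is necessary on expanders, although it can be avoided when gradients are exact and each local function is $\bar L$-smooth. The upper bound is attained by D-NSE, a spanning-tree method with node-specific extrapolation. It keeps the sample complexity of the earlier method and saves a polynomial factor in rounds on some graphs.
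\end{abstract}

\section{Introduction}

In decentralized learning, data stay at the nodes of a network and information moves one edge at a time. The cost of a method is measured by the samples it draws and the rounds it spends on communication. We consider the problem
\begin{align}\label{eq_problem}
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x)
\end{align}
on a fixed connected undirected graph $G$ with $m\ge2$ nodes. Node $i$ accesses the possibly non-convex function $f_i$ through an unbiased stochastic gradient $g_i(x;\xi_i)$ with variance at most $\sigma_i^2$. Every node must output an $\epsilon$-stationary point, meaning that $\E\|\nabla f(x_{i,\mathrm{out}})\|^2\le\epsilon^2$.

Chen, Wei, and Luo \cite{cwl} study variance reduction for (\ref{eq_problem}) under the condition
\begin{align}\label{eq_mss}
\frac1m\sum_{i=1}^m\E_{\xi_i}\|g_i(x;\xi_i)-g_i(y;\xi_i)\|^2\le\bar L^2\|x-y\|^2 .
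\end{align}
This is weaker than the customary bound at each node, since a few nodes may have large curvature at any given point. Their method D-NSS-VR has leading communication cost $O(\chi^{-1/2}\log m\cdot\Delta\bar L/\epsilon^2)$, where $\chi$ is the spectral gap of the mixing matrix and $\Delta$ bounds the initial optimality gap. They compare it with the lower bound $\Omega(\chi^{-1/2}\Delta\bar L/\epsilon^2)$ of \cite{yuan}, which concerns particular graphs and does not use the freedom allowed by (\ref{eq_mss}). Two questions remain:
\begin{itemize}
\item[(i)] \textit{Can the factor $\log m$ be removed under condition (\ref{eq_mss})?}
\item[(ii)] \textit{How many rounds does a given network require?}
\end{itemize}

We answer both. Let $d_{ij}$ be the graph distance and $D$ the diameter, and define
\begin{align}\label{eq_rho}
p_G(r):=\frac{|\{(i,j):d_{ij}\ge r\}|}{m^2},\qquad \rho_G:=\max_{r>0}\ r\sqrt{p_G(r)} .
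\end{align}
The maximum is attained at an integer $r\in[1,D]$, and $1/\sqrt2\le\rho_G\le D$. For $\epsilon^2\le\Delta\bar L/2$, the optimal number of rounds among algorithms with dimension-free guarantees is
\begin{align*}
\Theta\left(D+\rho_G\frac{\Delta\bar L}{\epsilon^2}\right)
\end{align*}
on every graph and for all $\sigma_1,\dots,\sigma_m$. All hidden constants in this paper are universal, and we do not optimize them.

The lower bound is the main contribution. On subdivided expanders, $\rho_G=\Theta(\chi^{-1/2}\log m)$, so the answer to (i) is negative. On these graphs we also determine how the logarithm disappears as the assumption is strengthened. With exact gradients and a $q$-th moment in (\ref{eq_mss}), for even $q$ up to a small multiple of $\log m$, the optimal factor is $(\log m)/q$.

The matching algorithm pays no price in samples. It retains the sample bound of D-NSS-VR. With a second choice of batch sizes and small $\epsilon$, it also meets the sample lower bound stated in \cite{cwl}.

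\subsection{Related Work}

Communication lower bounds commonly place the odd and even links of a chain function on two distant sets of nodes. This idea appears in \cite{as,scaman} for convex problems and in \cite{sunhong,lu,yuan} for non-convex problems. When only $f$ is assumed smooth, two single nodes suffice, and Tyurin and Richt\'arik \cite{tr} show that the diameter determines the cost. Yarmoshik and Klimenko \cite{yk} use the logarithmic diameter of expanders to obtain an extra logarithmic factor for convex problems whose local and global constants differ. Under (\ref{eq_mss}), the two-set construction cannot give a coefficient larger than $O(\chi^{-1/2})$, as we explain in Section~\ref{sec_lower}.

For finite sums with mean-squared smoothness at each node, Luo and Ye \cite{luoye} state a communication bound without the multiplicative logarithm. On a single machine, Peng, Tang, and Jia \cite{peng} prove that individual and mean-squared smoothness lead to the same finite-sum oracle complexity, by spreading each hidden direction over all components. Our results separate these two conditions in communication. We use the non-convex chain idea of Carmon et al.\ \cite{carmon}, together with the random embeddings and bounded queries of \cite{ws,carmon,arjevani}.

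Our algorithm builds on the recursive estimators SARAH and SPIDER \cite{sarah,spider} and on the node-specific batches of \cite{cwl}. Delayed aggregation along trees appears in \cite{ad,relay}, and our two-point predictor is of the kind used in optimistic gradient methods \cite{popov}. Its analysis is a Littlewood--Paley type estimate over dyadic delays.

\section{D-NSE Algorithm}

This section presents D-NSE (Decentralized Optimization with Node-Specific Extrapolation) and its guarantees.

\subsection{Algorithm Design}

By Lemma~\ref{lem_root}, there is a root $o$ whose distances $d_i:=d_{oi}$ satisfy
\begin{align}\label{eq_root}
\frac{|\{i:d_i\ge r\}|}{m}\le\frac{16\rho_G^2}{r^2}\qquad\text{for all }r>0 .
\end{align}
The root takes one step per round and sends the iterates down a shortest-path tree. Node $i$ forms an estimate $y_i^t$ of $\nabla f_i(x^t)$, which can reach the root with delay $2d_i$. Let $\tau_i$ be the smallest power of two that is at least $\max\{1,2d_i\}$.

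If the root used the stale estimates directly, the errors caused by different delays could reinforce each other. We use the prediction $2y_i^{t-\tau_i}-y_i^{t-2\tau_i}$ instead. Its error responds mainly to changes on the time scale $\tau_i$, so the errors from different scales are nearly orthogonal. This explains the maximum over $r$ in (\ref{eq_rho}). Each node also restarts its recursive estimator on its own schedule.

\begin{algorithm}[ht]
\caption{D-NSE}\label{alg}
\textbf{Input}: $x^0$, step size $\eta$, horizon $T$, and parameters $B_i,K_i,\beta_i$ at node $i$\\
\textbf{Convention}: $x^t=x^0$ and $y_i^t=y_i^0$ for $t<0$
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\FOR{each node $i$, upon receiving $x^t$}
\IF{$K_i$ divides $t$}
\STATE $y_i^t=\frac1{B_i}\sum_{j=1}^{B_i}g_i(x^t;\xi_{i,j})$, with fresh samples
\ELSE
\STATE Draw $n\sim\mathrm{Poisson}(\beta_i)$ and $n$ fresh samples
\STATE $y_i^t=y_i^{t-1}+\frac1{\beta_i}\sum_{j=1}^{n}\big(g_i(x^t;\xi_{i,j})-g_i(x^{t-1};\xi_{i,j})\big)$
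\ENDIF
\ENDFOR
\STATE At the root: $v^t=\frac1m\sum_{i=1}^m\big(2y_i^{t-\tau_i}-y_i^{t-2\tau_i}\big)$ and $x^{t+1}=x^t-\eta v^t$
\ENDFOR
\end{algorithmic}
\textbf{Output}: a uniformly random element of $\{x^0,\dots,x^{T-1}\}$
\end{algorithm}

Algorithm~\ref{alg} runs as a pipeline that starts at time $-D$. Node $i$ knows $x^t$ by time $t+d_i$. At time $t-d_i$ it can therefore compute its term of $v^t$, add the partial sums of its children, and send the result to its parent. The run takes at most $T+2D$ rounds, with at most one vector per edge direction in each round. The method requires knowledge of the graph, and node $i$ stores $O(\tau_i)$ vectors.

\subsection{Complexity Analysis of D-NSE}

We work under the assumptions on the objective and the oracle that are used for D-NSS-VR.

\begin{assumption}\label{ass_gap}
The common initial point satisfies $f(x^0)-\inf f\le\Delta$.
\end{assumption}

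\begin{assumption}\label{ass_var}
For all $i$ and $x$, we have $\E g_i(x;\xi_i)=\nabla f_i(x)$ and $\E\|g_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma_i^2$, where $\sigma_i>0$. Fresh samples are independent.
\end{assumption}

\begin{assumption}\label{ass_mss}
Inequality (\ref{eq_mss}) holds for all $x,y\in\R^d$.
\end{assumption}

Write $\AM=\frac1m\sum_i\sigma_i$ and $\bar\sigma_{2/3}=(\frac1m\sum_i\sigma_i^{2/3})^{3/2}$.

\begin{theorem}\label{thm_upper}
Under Assumptions~\ref{ass_gap}--\ref{ass_mss}, let the positive integers $B_i$ satisfy $m^{-2}\sum_i\sigma_i^2/B_i\le\epsilon^2/36$, and set
\begin{align*}
\eta=\frac1{200\rho_G\bar L},\qquad T=\left\lceil\frac{4\Delta}{\eta\epsilon^2}\right\rceil,\qquad K_i=\left\lceil\rho_G\sqrt{mB_i}\right\rceil,\qquad \beta_i=\frac{K_i}{m\rho_G^2}.
\end{align*}
Then Algorithm~\ref{alg} finds an $\epsilon$-stationary point in $O(D+\rho_G\Delta\bar L/\epsilon^2)$ rounds. The following two choices of $B_i$ are admissible.
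\begin{itemize}
\item[(a)] For $B_i=\lceil36\sigma_i\AM/(m\epsilon^2)\rceil$, the expected sample complexity is
\begin{align*}
O\left(\frac{\Delta\bar L\AM}{\epsilon^3}+\frac{\AM^2}{\epsilon^2}+\frac{\sqrt m\Delta\bar L}{\epsilon^2}+m\right).
\end{align*}
\item[(b)] For $B_i=\lceil36\sigma_i^{4/3}\bar\sigma_{2/3}^{2/3}/(m\epsilon^2)\rceil$ and $\epsilon\le\Delta\bar L/(m\bar\sigma_{2/3})$, it is
\begin{align*}
O\left(\frac{\Delta\bar L\bar\sigma_{2/3}}{\epsilon^3}+\frac{\sqrt m\Delta\bar L}{\epsilon^2}+m\right).
\end{align*}
\end{itemize}
\end{theorem}

Part (a) is the sample bound of D-NSS-VR. Part (b) meets the lower bound stated for linear-span methods and small $\epsilon$ in \cite[Theorem 4.3]{cwl}.

\section{Lower Bounds with Mean-Squared Smoothness}\label{sec_lower}

We now show that the number of rounds in Theorem~\ref{thm_upper} is optimal on every graph. Our algorithm class has no span or bandwidth restriction.

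\begin{definition}[Dimension-free decentralized algorithm]\label{def_alg}
An algorithm with $R$ rounds runs in phases $0,\dots,R$. In each phase, every node may query its own oracle adaptively at arbitrary points. Between consecutive phases, neighbors exchange arbitrary messages. The nodes know $G$ and may share randomness. The algorithm \emph{solves} a problem class if, on every instance in every dimension, each node outputs an $\epsilon$-stationary point and the expected total number of queries is at most $N$. The finite numbers $R$ and $N$ may depend arbitrarily on $G$, $\epsilon$, and the parameters of the class, but not on the dimension.
\end{definition}

The usual construction is not enough here. Suppose that a chain is split between two sets at distance $h$, each holding a fraction $a$ of the nodes. The split costs a factor $a^{-1/2}$ in (\ref{eq_mss}), so it gives the coefficient $h\sqrt a$. The Poincar\'e inequality, applied to the distance from one set, shows that $h\sqrt a\le\chi^{-1/2}$. In an expander, most pairs of nodes are far apart, yet any two large sets are close.

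We therefore give every link of the chain to most of the nodes. When node $i$ reveals a new block of variables, it reveals only a direction $(1,w_i)$, where $w_i$ serves as a signature of the node. At node $u$, a gate keeps the next link closed on the span of all directions revealed near $u$. Progress then requires information from a distant node.

Such gates can have very large curvature. We arrange that, at any fixed point, only a few nodes have a sharply curved gate, which is what (\ref{eq_mss}) permits. The remaining difficulty is to find signatures on an arbitrary graph. We obtain them by duality between Schatten norms. The details are in Appendix~\ref{app_lower}.

\begin{theorem}\label{thm_lower}
Let $G$ be any connected graph with $m\ge2$, and let $\epsilon^2\le\Delta\bar L/2$. Every algorithm in Definition~\ref{def_alg} that solves the class given by Assumptions~\ref{ass_gap}--\ref{ass_mss} uses
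\begin{align*}
R=\Omega\left(D+\rho_G\frac{\Delta\bar L}{\epsilon^2}\right)
\end{align*}
rounds. This holds even if the class is restricted to exact gradient oracles.
\end{theorem}

\section{Higher-Moment Smoothness}

To compare averaged and per-node smoothness, consider exact gradients satisfying
\begin{align}\label{eq_q}
\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f_i(y)\|^q\le L^q\|x-y\|^q\qquad\text{for all }x,y.
\end{align}
For $q=2$ this is (\ref{eq_mss}). For $q\ge\log m$ it agrees with per-node smoothness up to a factor $e$. A \emph{mixing matrix} is a symmetric, nonnegative, positive semidefinite matrix $W$, supported on the edges and the diagonal, with $W\mathbf 1=\mathbf 1$ and $\chi:=1-\lambda_2(W)>0$.

\begin{theorem}\label{thm_q}
There is a universal $\mu_0\in(0,1/2)$ with the following property. Let $q\ge2$ be even, let $\epsilon^2\le\Delta L/2$, and consider exact gradients under Assumption~\ref{ass_gap} and (\ref{eq_q}).
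\begin{itemize}
\item[(a)] If $1-p_G(r)\le\mu_0^q$, every algorithm in Definition~\ref{def_alg} that solves this class uses $\Omega\big(D+\frac rq\cdot\frac{\Delta L}{\epsilon^2}\big)$ rounds.
\item[(b)] For any mixing matrix, $O\big(D+(1+\frac{\log m}q)\frac{\Delta L}{\sqrt\chi\epsilon^2}\big)$ rounds suffice. If every $f_i$ is $L$-smooth, the term $(\log m)/q$ can be dropped.
\end{itemize}
\end{theorem}

Part (b) follows from the standard analysis of gradient tracking with multi-consensus \cite{ye,luoye,cwl}. We include it to show that part (a) is sharp on the expanders below.

\section{Examples}

A \emph{subdivided expander} is obtained from a member of a fixed family of $3$-regular expanders, with $m_0$ vertices, by replacing each edge with a path of $\ell\le m_0$ edges. We use $W=I-\mathcal L/6$, where $\mathcal L$ is the graph Laplacian. On the hypercube with $m=2^k$ nodes, we use $W=I-\mathcal L/(2k)$.

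\begin{table}[ht]
\centering
\caption{Orders of the network parameters. The optimal coefficient of $\Delta\bar L/\epsilon^2$ is $\rho_G$. The guarantee for D-NSS-VR has coefficient $\chi^{-1/2}\log m$, and exact averaging at every step has coefficient $D$.}\label{table}
\vskip0.2cm
\begin{tabular}{lccc}
\toprule
\textbf{Network}&$\rho_G$&$D$&$\chi^{-1/2}$\\
\midrule
Subdivided expander&$\ell\log m$&$\ell\log m$&$\ell$\\
Hypercube&$\log m$&$\log m$&$\sqrt{\log m}$\\
Clique with an attached path of $\lfloor m^{1/3}\rfloor$ nodes&$1$&$m^{1/3}$&$\Omega(m^{1/3})$ for every $W$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
The orders in Table~\ref{table} hold for large $m$. Moreover, on subdivided expanders, for even $2\le q\le c\log m$ with a small constant $c>0$, the optimal number of rounds in the setting of Theorem~\ref{thm_q} is
\begin{align*}
\Theta\left(D+\frac{\log m}{q\sqrt\chi}\cdot\frac{\Delta L}{\epsilon^2}\right).
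\end{align*}
\end{corollary}

On the first network, the leading communication term of D-NSS-VR is optimal, including its logarithm. On the second, the optimal coefficient is $\Theta(1/\chi)$, so the accelerated dependence $\chi^{-1/2}$ is unattainable under (\ref{eq_mss}). On the third, D-NSE improves both alternative coefficients by a factor $\Omega(m^{1/3})$.

\section{Conclusion}

Under node-averaged mean-squared smoothness, the distribution of pairwise distances determines the dimension-free communication complexity of every fixed connected undirected network, for $\epsilon^2\le\Delta\bar L/2$. The lower bound shows that weakening per-node smoothness to its average can cost a factor $\log m$ in rounds. D-NSE attains the optimal number of rounds while keeping the sample guarantee of D-NSS-VR. Our results do not cover fixed dimension or time-varying networks.

\begin{thebibliography}{99}\small
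\bibitem{ad} A. Agarwal and J. C. Duchi. Distributed delayed stochastic optimization. \emph{NeurIPS}, 2011.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{cwl} H. Chen, K. Wei, and L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
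\bibitem{lu} Y. Lu and C. De Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem{luoye} L. Luo and H. Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. arXiv:2210.13931, 2022.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 28:845--848, 1980.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
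\bibitem{sunhong} H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. \emph{IEEE Transactions on Signal Processing}, 67(22), 2019.
\bibitem{tr} A. Tyurin and P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
\bibitem{relay} T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. \emph{NeurIPS}, 2021.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yk} D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\bibitem{ye} H. Ye, L. Luo, Z. Zhou, and T. Zhang. Multi-consensus decentralized accelerated gradient descent. \emph{Journal of Machine Learning Research}, 24, 2023.
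\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Some Basic Results}

Throughout, $c,C>0$ denote universal constants and $\rho=\rho_G$. We write $\E_u$ for the average over the nodes and $\|Y_u\|_{L^q}=(\E_u|Y_u|^q)^{1/q}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values.

By Jensen's inequality, (\ref{eq_mss}) implies (\ref{eq_q}) with $q=2$ and $L=\bar L$, and (\ref{eq_q}) implies that $f$ is $L$-smooth. For such an $f$ and any sequence $x^{t+1}=x^t-\eta v^t$, summing the descent inequality gives
\begin{align}\label{eq_descent}
\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{2\Delta}\eta-(1-\eta L)\sum_{t=0}^{T-1}\|v^t\|^2+\sum_{t=0}^{T-1}\|v^t-\nabla f(x^t)\|^2 .
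\end{align}

\begin{lemma}\label{lem_root}
Some node $o$ satisfies (\ref{eq_root}).
\end{lemma}
\begin{proof}
Since $p_G(2\rho)\le1/4$, some $o$ has $d_{oj}<2\rho$ for at least $3m/4$ nodes $j$. Let $r\ge4\rho$. Each such $j$ is at distance at least $r/2$ from each $i$ with $d_{oi}\ge r$. The fraction of these $i$ is therefore at most $\frac43p_G(r/2)\le16\rho^2/r^2$. For $r<4\rho$, the claim is trivial.
\end{proof}

The next lemma is a version of the random embedding argument of \cite{ws,carmon}.

\begin{lemma}\label{lem_span}
Fix $n,M,\Lambda$, and $\delta>0$. Let $U\in\R^{d\times n}$ be uniformly distributed among matrices with orthonormal columns. A procedure adaptively chooses $x_1,\dots,x_M$ with $\|x_k\|\le2\Lambda$. After choosing $x_k$, it learns $z_k=U^\top x_k$ and $Ug_k$, where $g_k$ is determined by $z_k$ and the earlier information. Then
\begin{align*}
\operatorname{dist}\big(z_k,\Span\{g_j:j<k\}\big)\le\delta\qquad\text{for all }k
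\end{align*}
with probability tending to one as $d\to\infty$, uniformly over all randomized procedures.
\end{lemma}
\begin{proof}
Fix the random seed of the procedure. Let $E_k=\Span\{x_j,Ug_j:j<k\}$. Let $e_k$ be the normalized projection of $x_k$ onto $E_k^\perp$, or zero if the projection vanishes. The nonzero $e_k$ are orthonormal.

If an orthogonal map $O$ fixes $E_k$ pointwise, replacing $U$ by $OU$ preserves the first $k-1$ answers. Conditioning on one answer at a time shows that the conditional law of $U$ is invariant under these maps. Thus $\|U^\top e\|^2$ has the same conditional mean for all unit vectors $e\in E_k^\perp$. Its sum over an orthonormal basis is at most $n$, so $\E\|U^\top e_k\|^2\le n/(d-2M)$.

Set $a=\min\{1/2,\delta/(4\Lambda)\}$. By Markov's inequality, $\sum_k\|U^\top e_k\|^2\le a^2$ with probability tending to one. Assume this event. By induction, $x_k=Ug+v$ with $g\in\Span\{g_j:j<k\}$ and $v\in\Span\{e_j:j\le k\}$. Then $\|U^\top v\|\le a\|v\|$ and $\|x_k\|\ge\|(I-UU^\top)v\|\ge\|v\|/2$. Hence $\|z_k-g\|\le4a\Lambda\le\delta$.
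\end{proof}

\section{The Proof of Theorem~\ref{thm_upper}}

Let $e_i^t=y_i^t-\nabla f_i(x^t)$ and $V=\sum_{t=0}^{T-1}\E\|v^t\|^2$. We decompose $v^t-\nabla f(x^t)=e^t-b^t$, where
\begin{align*}
e^t=\frac1m\sum_i\big(2e_i^{t-\tau_i}-e_i^{t-2\tau_i}\big),\qquad
b^t=\frac1m\sum_i\big(\nabla f_i(x^t)-2\nabla f_i(x^{t-\tau_i})+\nabla f_i(x^{t-2\tau_i})\big).
\end{align*}

\begin{lemma}\label{lem_bias}
We have $\sum_{t=0}^{T-1}\E\|b^t\|^2\le(54\rho\bar L\eta)^2V$.
\end{lemma}
\begin{proof}
Put $\delta_i^t=\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ for $1\le t<T$, and $\delta_i^t=0$ otherwise. For $t<T$, the $i$-th summand of $b^t$ is the convolution of $\delta_i$ with the coefficients of $P_{\tau_i}$, where $P_\tau$ is the polynomial $P_\tau(\zeta)=(1-\zeta^\tau)^2/(1-\zeta)$.

Let $|\zeta|=1$ and $a=|1-\zeta|>0$. Since $|1-\zeta^\tau|\le\min\{\tau a,2\}$, we have
\begin{align*}
|P_\tau(\zeta)|^2\le\tau^2\min\{(\tau a)^2,\ 16/(\tau a)^2\}.
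\end{align*}
If $\tau_i=2^k$ with $k\ge1$, then $d_i>2^k/4$. By (\ref{eq_root}), the fraction of such nodes is at most $256\rho^2/4^k$. This bound is trivial for $k=0$. Summing two geometric series gives
\begin{align*}
\frac1m\sum_i|P_{\tau_i}(\zeta)|^2\le256\rho^2\sum_{k\ge0}\min\left\{4^ka^2,\frac{16}{4^ka^2}\right\}\le256\rho^2\cdot\frac{32}3\le(54\rho)^2 .
\end{align*}
Apply Parseval's identity, using Cauchy--Schwarz over $i$ at each $\zeta$. On every sample path,
\begin{align*}
\sum_{t=0}^{T-1}\|b^t\|^2\le(54\rho)^2\sum_t\frac1m\sum_i\|\delta_i^t\|^2\le(54\rho\bar L\eta)^2\sum_{t=0}^{T-1}\|v^t\|^2 .
\end{align*}
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem_noise}
We have $\sum_{t=0}^{T-1}\E\|e^t\|^2\le T\epsilon^2/4+9(\rho\bar L\eta)^2V$.
\end{lemma}
\begin{proof}
The point $x^t$ depends only on samples with index below $t$. The centered sampling errors, indexed by $(t,i)$, are therefore martingale differences and are pairwise orthogonal. A restart has variance at most $\sigma_i^2/B_i$. By the variance formula for a compound Poisson sum, the error of a recursive step has second moment $a_i^t/\beta_i$, where
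\begin{align*}
a_i^t=\E\|g_i(x^t;\xi_i)-g_i(x^{t-1};\xi_i)\|^2,\qquad \sum_{t=1}^{T-1}\sum_ia_i^t\le m\bar L^2\eta^2V .
\end{align*}
The error $e_i^t$ is the sum of the sampling errors of node $i$ from its last restart onward. Restart times are deterministic, so errors of different nodes are orthogonal, even at different times. Each recursive step affects at most $K_i$ estimates. Thus, for every shift $s\ge0$,
\begin{align*}
\sum_{t=0}^{T-1}\E\|e_i^{t-s}\|^2\le\frac{T\sigma_i^2}{B_i}+\frac{K_i}{\beta_i}\sum_{t=1}^{T-1}a_i^t .
\end{align*}
The claim follows from $\|2x-y\|^2\le6\|x\|^2+3\|y\|^2$, the identity $K_i/\beta_i=m\rho^2$, and the condition on $B_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
We have $\rho\bar L\eta=1/200$ and $\eta\bar L\le0.01$. Substituting both lemmas into (\ref{eq_descent}) gives
\begin{align*}
\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2\le\frac{2\Delta}\eta+\frac{T\epsilon^2}2-\left(0.99-\frac{2(54^2+9)}{200^2}\right)V\le T\epsilon^2 .
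\end{align*}
The output is therefore $\epsilon$-stationary, and the pipeline takes at most $T+2D$ rounds.

Since $\rho\sqrt m\ge1$, we have $K_i\le2\rho\sqrt{mB_i}$. The expected number of gradient evaluations is at most
\begin{align*}
\sum_i\left[B_i+(T-1)\left(\frac{B_i}{K_i}+2\beta_i\right)\right]\le\sum_iB_i+\frac{4000\Delta\bar L}{\epsilon^2}\cdot\frac1{\sqrt m}\sum_i\sqrt{B_i}.
\end{align*}
Both choices of $B_i$ are admissible by substitution. In case (a), use $\sum_iB_i\le m+36\AM^2/\epsilon^2$ and $m^{-1/2}\sum_i\sqrt{B_i}\le(\sum_iB_i)^{1/2}$. In case (b), use
\begin{align*}
\frac1{\sqrt m}\sum_i\sqrt{B_i}\le\sqrt m+\frac{6\bar\sigma_{2/3}}\epsilon,\qquad
\sum_iB_i\le m+\frac{36m\bar\sigma_{2/3}^2}{\epsilon^2}\le m+\frac{36\Delta\bar L\bar\sigma_{2/3}}{\epsilon^3},
\end{align*}
where the bound on $\sum_iB_i$ follows from $\sum_i\sigma_i^{4/3}\le(\sum_i\sigma_i^{2/3})^2$.
\end{proof}

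\section{The Proof of Theorem~\ref{thm_lower}}\label{app_lower}

We work with exact gradients, $x^0=0$, and condition (\ref{eq_q}) for an even $q\ge2$. Theorem~\ref{thm_lower} uses $q=2$ and $L=\bar L$. We first state the properties needed from the gates, then construct them, and finally build the hard instance.

Fix a smooth even function $\theta:\R\to[0,1]$ with $\theta=1$ on $[-1,1]$, $\theta=0$ outside $(-2,2)$, and $|\theta'|\le2$.

\begin{definition}\label{def_gate}
A \emph{gate system with delay $h>0$ and cost $\kappa\ge1$} consists of vectors $w_u\in\R^m$ with $\|w_u\|\le1$, node sets $A_1,A_2,\dots$, a number $\delta\in(0,1/16]$, and smooth functions $\Gamma_{u,b}:\R^m\to[0,\infty)$. We require $\Gamma_{u,b}\equiv0$ for $u\notin A_b$, and the following for every $b\ge1$.
\begin{itemize}
\item[(G1)] For all $y$, $\E_u\Gamma_{u,b}(y)\le1$ and $\E_u\|\nabla\Gamma_{u,b}(y)\|\le1/16$. If $\|y\|\le2$, then $\E_u\Gamma_{u,b}(y)\ge1/2$.
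\item[(G2)] The function $\Xi_{u,b}=\Gamma_{u,b}+\|\nabla\Gamma_{u,b}\|+\|\nabla^2\Gamma_{u,b}\|$ satisfies $\|\Xi_{u,b}(y)\|_{L^q}\le\kappa$ for all $y$.
\item[(G3)] If $(s,y)\in\Span\{(1,w_i):i\in A_b,\ d_{ui}<h\}$ and $s\ge1/16$, then $\Gamma_{u,b+1}$ vanishes within distance $\delta$ of $y$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_dual}
Let $n\ge2$ be even, and suppose that $1-p_G(r)\le\alpha^{2n}$ with $\alpha>0$. There is a matrix $Y\in\R^{m\times m}$ with $\|Y\|_{S_{2n/(2n-1)}}\le\alpha$ and $Y_{ui}=1/m$ whenever $d_{ui}<r/n$.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be the space of matrices supported on the pairs with $d_{ui}<r/n$, and let $e=\mathbf 1/\sqrt m$. For $Q\in\mathcal Q$, the matrix $M=(Q^\top Q)^{n/2}$ is supported on pairs at distance less than $r$. It thus has at most $\alpha^{2n}m^2$ nonzero entries. Jensen's inequality in an eigenbasis of $Q^\top Q$, followed by Cauchy--Schwarz over these entries, gives
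\begin{align*}
|e^\top Qe|^n\le(e^\top Q^\top Qe)^{n/2}\le e^\top Me\le\alpha^n\|M\|_{S_2}=\alpha^n\|Q\|_{S_{2n}}^n .
\end{align*}
By the Hahn--Banach theorem, $Q\mapsto e^\top Qe$ extends from $\mathcal Q$ to a functional of norm at most $\alpha$ on all matrices. By Schatten duality, the extension is $Q\mapsto\operatorname{tr}(Y^\top Q)$ for some $Y$ with the stated norm. Testing on matrices in $\mathcal Q$ with one nonzero entry gives the stated entries of $Y$.
\end{proof}

Set $\alpha=10^{-7}$ and $\mu_0=\alpha^8$.

\begin{lemma}\label{lem_gate}
If $1-p_G(r)\le\mu_0^q$, there is a gate system with delay $r/(3q+2)$ and cost at most a universal constant.
\end{lemma}
\begin{proof}
Let $n=3q+2$, $h=r/n$, and $\gamma=1/(2n-1)$. Since $2n\le8q$, Lemma~\ref{lem_dual} applies. The singular value decomposition of $Y$ gives numbers $\lambda_l\ge0$ and two families $(\psi_l)$ and $(\varphi_l)$, each orthonormal under $\E_u$, such that
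\begin{align}\label{eq_svd}
\sum_l\lambda_l^{1+\gamma}\le1,\qquad \alpha\sum_l\lambda_l\psi_l(u)\varphi_l(i)=1\quad\text{whenever }d_{ui}<h .
\end{align}
Let $A$ be the set of nodes with $\sum_l\lambda_l^{1+\gamma}(\psi_l(u)^2+\varphi_l(u)^2)\le9$. Markov's inequality gives $|A|\ge7m/9$. Take $A_b=A$ for all $b$.

For $k\ge1$, let $I_k=\{l:2^{-k}<\lambda_l^\gamma\le2^{1-k}\}$. These sets partition the indices with $\lambda_l>0$, and only finitely many are nonempty. Define $w_i=0$ for $i\notin A$. For $i\in A$ and all $u$, define
\begin{align*}
[w_i]_l=\tfrac13\lambda_l^{(1+\gamma)/2}\varphi_l(i),\qquad
[a_{u,k}]_l=3\alpha\,2^{k+6}\lambda_l^{(1-\gamma)/2}\psi_l(u)\,\mathbb I\{l\in I_k\}.
\end{align*}
Then $\|w_i\|\le1$. On $I_k$ we have $\lambda_l^{-2\gamma}<4^k$ and $\lambda_l^{1-\gamma}\le2^{-(6q+2)(k-1)}$. The definition of $A$ and orthonormality give, respectively,
\begin{align}\label{eq_a}
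\|a_{u,k}\|\le576\alpha\,4^k\le4^k\quad(u\in A),\qquad
\E_u\langle a_{u,k},y\rangle^2\le(384\alpha\|y\|)^2\,2^{-6q(k-1)} .
\end{align}
The gates are
\begin{align*}
\Gamma_{u,b}(y)=\mathbb I\{u\in A\}\,\theta(\|y\|/100)\,\Pi_u(y),\qquad \Pi_u(y)=\prod_{k\ge1}\theta(\langle a_{u,k},y\rangle).
\end{align*}

To verify (G1) and (G2), it suffices to consider $\|y\|\le200$. Put
\begin{align*}
X_u=\sum_{k\ge1}4^k\,\mathbb I\{|\langle a_{u,k},y\rangle|>1\}.
\end{align*}
On $[-1,1]$, the function $\theta$ equals one and its derivatives vanish. For $u\in A$, the product rule and (\ref{eq_a}) therefore give
\begin{align*}
1-\Pi_u\le X_u,\qquad\|\nabla\Pi_u\|\le2X_u,\qquad\|\nabla^2\Pi_u\|\le CX_u^2 .
\end{align*}
By (\ref{eq_a}) and Markov's inequality, the $k$-th indicator has mean at most $10^{-4}\,2^{-6q(k-1)}$. Hence
\begin{align*}
\E_uX_u\le10^{-3},\qquad \|X_u\|_{L^{2q}}\le\sum_{k\ge1}4^k8^{-(k-1)}=8 .
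\end{align*}
It follows that $\E_u\|\nabla\Gamma_{u,b}\|\le0.02+0.002<1/16$, and that $\E_u\Gamma_{u,b}\ge7/9-10^{-3}$ when $\|y\|\le2$. Since $\Gamma_{u,b}\le1$, this proves (G1). The bound $\Xi_{u,b}\le C(1+X_u^2)$ proves (G2).

Finally, let $(s,y)$ be as in (G3). By (\ref{eq_svd}) and linearity,
\begin{align*}
\sum_k2^{-k-6}\langle a_{u,k},y\rangle=s\ge1/16 .
\end{align*}
Thus $\langle a_{u,k},y\rangle\ge4$ for some $k$. Choose $\delta\le1/16$ with $\delta\max_{u,k}\|a_{u,k}\|\le1$. The corresponding factor of $\Pi_u$ then vanishes within distance $\delta$ of $y$.
\end{proof}

\begin{lemma}\label{lem_chain}
Let $\epsilon^2\le\Delta L/2$, and suppose that a gate system with delay $h\le D$ and cost $\kappa$ exists. Every algorithm that solves the exact-gradient class given by Assumption~\ref{ass_gap} and (\ref{eq_q}) has $R\ge D$ and $R\ge ch\Delta L/(\kappa\epsilon^2)$.
\end{lemma}
\begin{proof}
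\emph{Step 1: the diameter.} Take nodes $u,v$ at distance $D$. In dimension one, let $f_i(x)=Lx^2/2$ for $i\ne v$, and let $f_v(x)=Lx^2/2\pm2m\epsilon x$. Both instances satisfy (\ref{eq_q}) and have gap $2\epsilon^2/L\le\Delta$. If $R<D$, the output $x$ of node $u$ does not depend on the sign. The average of $(Lx\pm2\epsilon)^2$ over the signs is at least $4\epsilon^2$, so the algorithm fails. Hence $R\ge D$.

\emph{Step 2: the chain.} Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,1/8]$ and $\Psi=1$ on $[1/4,\infty)$. Fix a smooth $\Phi:\R\to[0,8]$ with $0\le\Phi'\le1$, $\Phi'=1$ on $[-3,3]$, and $\Phi'=0$ outside $[-4,4]$. For $z=(z_1,\dots,z_T)$ with blocks $z_b=(s_b,y_b)\in\R\times\R^m$, define
\begin{align*}
H_u(z)=\sum_{b=1}^T\Psi(s_{b-1})\,\Gamma_{u,b}(y_{b-1})\,\Phi\big(s_b+\langle w_u,y_b\rangle\big),\qquad H=\E_uH_u,
\end{align*}
where $(s_0,y_0)=(1,0)$. We call the $b$-th summand \emph{link $b$}. By (G1), $0\le H\le8T$. We claim that
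\begin{align}\label{eq_stationary}
\|z-\nabla H(z)\|\le1/4\quad\Longrightarrow\quad s_T\ge1/4 .
\end{align}
Assume the left side. By (G1), $\|\nabla_{y_b}H\|\le1+8/16$, so $\|y_b\|\le2$ for all $b$. All terms of $\partial_{s_b}H$ are nonnegative, so $s_b\ge-1/4$. Suppose that $b$ is the first index with $s_b<1/4$. Then $\Psi(s_{b-1})=1$ and $|s_b+\langle w_u,y_b\rangle|\le3$. It follows that $\partial_{s_b}H\ge\E_u\Gamma_{u,b}(y_{b-1})\ge1/2$. This forces $s_b\ge1/4$, a contradiction.

Link $b$ has Hessian norm at most $C\Xi_{u,b}(y_{b-1})$, and each block occurs in at most two links. For any direction $v=(v_1,\dots,v_T)$, with $v_0=0$, we get
\begin{align*}
\|\nabla^2H_u(z)v\|^2\le C\sum_b\Xi_{u,b}(y_{b-1})^2\big(\|v_{b-1}\|^2+\|v_b\|^2\big).
\end{align*}
Apply (G2) and the triangle inequality in $L^{q/2}$, and then integrate along a segment. This gives
\begin{align}\label{eq_Hsmooth}
\big(\E_u\|\nabla H_u(z)-\nabla H_u(z')\|^q\big)^{1/q}\le C\kappa\|z-z'\| .
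\end{align}

\emph{Step 3: embedding and scaling.} Let $\Lambda=1+5\max_u\sup_z\|\nabla H_u(z)\|$, which is finite by (G2), and let $\pi(x)=\theta(\|x\|/\Lambda)x$. Then $\|\pi(x)\|\le2\Lambda$. The Jacobian $J$ of $\pi$ satisfies $\|J\|\le5$ and is $(C/\Lambda)$-Lipschitz. For $U\in\R^{d\times T(m+1)}$ with orthonormal columns, define $F=\E_uF_u$, where
\begin{align*}
F_u(x)=\tfrac12\|x\|^2-H_u(z),\qquad z=U^\top\pi(x).
\end{align*}
Its gradient is $\nabla F_u(x)=x-J(x)^\top U\nabla H_u(z)$. Therefore
\begin{align*}
\|\nabla F_u(x)-\nabla F_u(x')\|\le C\|x-x'\|+5\|\nabla H_u(z)-\nabla H_u(z')\|,\qquad\|z-z'\|\le5\|x-x'\| .
\end{align*}
By (\ref{eq_Hsmooth}), the $F_u$ satisfy (\ref{eq_q}) with constant $C_1\kappa$ for a universal $C_1$. Also $F(0)-\inf F\le8T$.

If $\|x\|>\Lambda$, then $\|\nabla F(x)\|>1$. Otherwise $U^\top\nabla F(x)=z-\nabla H(z)$. In both cases, (\ref{eq_stationary}) gives
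\begin{align}\label{eq_large}
s_T<1/4\quad\Longrightarrow\quad\|\nabla F(x)\|>1/4 .
\end{align}
Now set
\begin{align*}
f_u(x)=8\epsilon\lambda F_u(x/\lambda),\qquad\lambda=\frac{8C_1\kappa\epsilon}L,\qquad T=\left\lfloor\frac{\Delta L}{512C_1\kappa\epsilon^2}\right\rfloor .
\end{align*}
If $T\le1$, the lemma follows from $R\ge D\ge h$, so assume $T\ge2$. The $f_u$ satisfy (\ref{eq_q}) and Assumption~\ref{ass_gap}. Moreover, $\|\nabla F(x)\|>1/4$ means $\|\nabla f(\lambda x)\|>2\epsilon$. We describe queries in the unscaled variables below.

\emph{Step 4: the information available to a node.} Draw $U$ uniformly. Stop each node from querying after $8N$ queries, and let it use zero in place of further answers. By Markov's inequality, this changes the run with probability at most $1/8$. Treat each output as one additional query in phase $R$. Order all queries by phase, then by node, then in their local order.

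The \emph{past} of a query by node $u$ in phase $t$ consists of the earlier queries made by nodes $i$ in phases $t'\le t-d_{ui}$. Fix $(u,t)$. The queries of $u$ in phase $t$ and their past can be generated in order from their own answers and the random seed. Each answer can be computed from $x$ and $U\nabla H_i(z)$. Lemma~\ref{lem_span} thus applies to the points $\pi(x)$ of this sequence.

Take $d$ large and use a union bound over the $m(R+1)$ pairs $(u,t)$. With probability at least $7/8$, the following event $\mathcal E$ occurs: for every query, $z$ is within distance $\delta$ of the span of the vectors $\nabla H_i(z')$ from its past.

\emph{Step 5: each link takes $h$ rounds.} Call link $b$ \emph{closed} at a query of node $u$ if $\Psi(s_{b-1})\Gamma_{u,b}(y_{b-1})=0$. A closed link has zero gradient, because it is smooth and nonnegative. We claim that, on $\mathcal E$, link $b$ is closed at every query in a phase $t<(b-1)h$.

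We use induction over the queries. Consider a query of node $u$ in phase $t<(b-1)h$, so that $b\ge2$. Take a query in its past, made by node $i$ in phase $t'$. Link $b$ is closed there by induction. Block $b-1$ of $\nabla H_i(z')$ therefore comes only from link $b-1$ and is a multiple of $(1,w_i)$. By induction again, it can be nonzero only if $i\in A_{b-1}$ and $t'\ge(b-2)h$. In that case, $d_{ui}\le t-t'<h$.

On $\mathcal E$, the block $z_{b-1}$ of the current query is thus within distance $\delta$ of some
\begin{align*}
(s,y)\in\Span\{(1,w_i):i\in A_{b-1},\ d_{ui}<h\}.
\end{align*}
If $s<1/16$, then $\Psi(s_{b-1})=0$. Otherwise, (G3) gives $\Gamma_{u,b}(y_{b-1})=0$. This proves the claim.

Suppose that $R<(T-1)h$. On $\mathcal E$, link $T$ is always closed, so block $T$ of every $\nabla H_i(z')$ is zero. Every output then has $|s_T|\le\delta<1/4$. By (\ref{eq_large}), the outputs of the original algorithm have $\|\nabla f\|>2\epsilon$ with probability at least $3/4$. For some fixed $U$, we obtain $\E\|\nabla f(x_{1,\mathrm{out}})\|^2\ge3\epsilon^2$, a contradiction. Hence $R\ge(T-1)h\ge(T+1)h/3$, which proves the lemma.
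\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Take $q=2$ and $L=\bar L$. Exact gradients satisfy Assumption~\ref{ass_var} for all $\sigma_i$. Let $r\in[1,D]$ attain the maximum in (\ref{eq_rho}), and put $p=p_G(r)$. By Lemma~\ref{lem_chain}, it suffices to find a gate system with $h\le D$ and $h/\kappa\ge cr\sqrt p$.

If $1-p_G(r/4)\le\mu_0^2$, Lemma~\ref{lem_gate} provides one with $h=r/32$ and $\kappa\le C$.

Otherwise, for some node $v$, the set $A=\{i:d_{vi}<r/4\}$ has more than $\mu_0^2m$ elements. Let $A'=\{i:d_{vi}\ge r/2\}$. Every pair at distance at least $r$ has an endpoint in $A'$, so $|A'|\ge pm/2$. Here we use the classical alternating construction. Let $A_b=A$ for odd $b$ and $A_b=A'$ for even $b$, and set
\begin{align*}
w_u=0,\qquad\Gamma_{u,b}\equiv\frac m{|A_b|}\,\mathbb I\{u\in A_b\},\qquad h=r/4,\qquad\delta=1/16 .
\end{align*}
Condition (G1) is immediate, and (G2) holds with $\kappa=1/(\mu_0\sqrt p)$. The sets $A$ and $A'$ are more than $h$ apart. For $u\in A_{b+1}$, the span in (G3) is therefore $\{0\}$. For all other $u$, the gate is zero. This verifies (G3) and completes the proof.
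\end{proof}

\section{The Proof of Theorem~\ref{thm_q}}

In part (a), the hypothesis implies $r\le D$. The claim follows from Lemmas~\ref{lem_gate} and~\ref{lem_chain}.

For part (b), let $\kappa=m^{1/q}$, so that each $f_i$ is $\kappa L$-smooth. If each $f_i$ is $L$-smooth, take $\kappa=1$. For a family $X=(x_i)$ with average $\bar x$, write $|X|=(\E_u\|x_u-\bar x\|^2)^{1/2}$. By \cite[Proposition 1]{ye}, $k$ rounds of \texttt{FastMix} preserve averages and multiply $|X|$ by at most $\sqrt{14}\,(1-(1-1/\sqrt2)\sqrt\chi)^k$. Thus $O(\chi^{-1/2}(1+\log\kappa))$ rounds implement a map $\mathcal M$ with contraction factor $\omega=1/(6\kappa^2)$.

Initialize $x_i^0=x^0$ and $s_i^0=\nabla f(x^0)$, using $O(D)$ rounds on a tree. With $\eta=1/(2L)$ and $Y^t=(\nabla f_i(x_i^t))_i$, iterate
\begin{align*}
X^{t+1}=\mathcal M(X^t-\eta S^t),\qquad S^{t+1}=\mathcal M(S^t+Y^{t+1}-Y^t).
\end{align*}
Then $\bar s^t=\bar y^t$ and $\bar x^{t+1}=\bar x^t-\eta\bar s^t$. Let $E_t=|X^t|+\eta|S^t|$, so that $E_0=0$. We have $|X^{t+1}|\le\omega E_t$ and $|Y^{t+1}-Y^t|\le\kappa L(2E_t+\eta\|\bar s^t\|)$. Therefore
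\begin{align*}
E_{t+1}\le3\omega\kappa E_t+\tfrac12\omega\kappa\eta\|\bar s^t\|\le\tfrac12E_t+\frac\eta{12\kappa}\|\bar s^t\| .
\end{align*}
It follows that $\sum_{t<T}E_t^2\le(\eta/(6\kappa))^2\sum_{t<T}\|\bar s^t\|^2$. Since $\|\bar s^t-\nabla f(\bar x^t)\|\le\kappa LE_t$, inequality (\ref{eq_descent}) gives $\sum_{t<T}\|\nabla f(\bar x^t)\|^2\le4\Delta L$. Take $T=\lceil4\Delta L/\epsilon^2\rceil$, choose $t<T$ uniformly, and compute and broadcast $\bar x^t$ in $O(D)$ further rounds. \qed

\section{The Proof of Corollary~\ref{cor}}

\emph{Subdivided expanders.} Here $m=\Theta(m_0\ell)$, $\log m=\Theta(\log m_0)$, and $D=O(\ell\log m_0)$. Assign each node $v$ to a nearest original vertex $a(v)$. Each original vertex receives at most $3\ell$ nodes. For a function $\phi$ on the nodes, let $\bar\phi$ be its mean over the original vertices. Cauchy--Schwarz along the paths, together with the spectral gap of the original expander, gives
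\begin{align*}
\sum_v\big(\phi(v)-\phi(a(v))\big)^2\le\ell^2\phi^\top\mathcal L\phi,\qquad
\sum_{a\text{ original}}(\phi(a)-\bar\phi)^2\le C\ell\,\phi^\top\mathcal L\phi .
\end{align*}
Thus $\sum_v(\phi(v)-\bar\phi)^2\le C\ell^2\phi^\top\mathcal L\phi$, so $\chi\ge c/\ell^2$. A tent function on one path gives $\chi\le C/\ell^2$.

A ball of radius $r$ has at most $C\ell\,2^{r/\ell}$ nodes. For $r=\frac12\ell\log_2m_0$, we get $1-p_G(r)\le Cm_0^{-1/2}$. This proves the orders of $\rho_G$ and $D$. It also verifies the hypothesis of Theorem~\ref{thm_q}(a) for $q\le c\log m$, and part (b) gives the matching upper bound.

\emph{Hypercubes.} For $m=2^k$, we have $D=k$ and $\chi=1/k$. At least half of all pairs are at distance at least $k/2$, so $\rho_G=\Theta(k)$.

\emph{A clique with a path.} Let $\ell=\lfloor m^{1/3}\rfloor$, so that $D=\ell+1$. Every pair at distance at least two contains a path node. Hence $\rho_G\le\max\{1,(\ell+1)\sqrt{2\ell/m}\}=O(1)$. Let $\phi$ be the distance to the clique. For every mixing matrix, $\phi^\top(I-W)\phi\le\ell$, whereas the sum of squared deviations of $\phi$ from its mean is $\Omega(\ell^3)$. Therefore $\chi=O(\ell^{-2})$. \qed

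\end{document}
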